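# A Forward-Stable and Differentiable Lanczos Recurrence for Hermitian Matrix Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos recurrence approximates $u^*f(A(\theta))u$ at a rate that adapts to the spectrum of $A$. However, it is not forward stable, and the derivatives of its basis can grow exponentially even in exact arithmetic. We show that adding $\mathrm i\eta u$ to the first residual removes both defects. The resulting recurrence never breaks down and uses no reorthogonalization. After $m$ steps it gives a quadrature rule that is exact through degree $2m-1$, with an error governed by polynomial approximation on intervals of radius $2\eta$ around the eigenvalues. The derivatives of its vectors and coefficients are $O(m^3\log(2m)/(\eta\gamma))$, where $\gamma$ is the smallest spectral weight of $u$. No eigenvalue gaps or spectral regularity are needed, and a Gaussian start makes $1/\gamma$ polynomial in the dimension. It follows that the exact gradient of the quadrature converges at the rate of its value, up to a polynomial factor. Reverse-mode differentiation computes this gradient with $O(m)$ matrix–vector products, $O(1)$ stored vectors, and logarithmically many bits of precision.

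## 1 Introduction

Fitting a Gaussian process, differentiating a network statistic, and learning a Hamiltonian all require gradients of quantities such as

$$\phi(\theta;u)=u^\top f(A(\theta))u,\tag{1}$$

where $A(\theta)$ is a large symmetric matrix available only through matrix–vector products. Lanczos is the usual way to compute the value, because it uses a short recurrence and exploits clusters and outliers in the spectrum.

The gradient is harder. Krämer et al. [11] differentiate the Lanczos approximation exactly, and their case studies reorthogonalize both the forward and the adjoint pass. Singh, Barros, and Li [18] report that without reorthogonalization the differentiated recurrence can be wrong by many orders of magnitude while the value stays accurate. They therefore freeze the basis, and bound the resulting discrepancy in terms of a basis-sensitivity factor whose growth they do not quantify. Their method either stores $m$ vectors or spends order $m^2/b$ products to work with $b$ of them. They leave finite precision and lower storage as open directions.

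We remove the instability from the recurrence itself. The only change is in the first step:

$$\beta_1z_2=(A-\alpha_1+\mathrm i\eta)u,\qquad \eta>0 .$$

The coefficients stay real, and the later steps are the usual ones. The real and imaginary parts of $z_k$ are now two independent solutions of one recurrence, so normalizing $z_k$ bounds every solution. Classical Lanczos normalizes only one solution, and perturbations excite the other.

This observation controls the recurrence when its coefficients are held fixed. Most of our work goes into controlling the feedback through the coefficients. We obtain the following results.

- **Adaptive convergence.** The recurrence has an exact Gauss-type error formula and keeps spectrum-adaptive convergence. The parameter $\eta$ introduces no bias (Theorem 1).
- **Polynomial sensitivity.** For every symmetric matrix, the derivatives of all vectors and coefficients grow polynomially in $m$ (Theorem 2). The dependence on $\eta$ and $\gamma$ is optimal. Exact derivatives of the approximations to $\phi$ and $f(A)u$ therefore converge to the true derivatives (Theorem 3).
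- **Stable reverse mode in constant vector storage.** The recurrence, its reversal, and its adjoint are all forward stable in floating-point arithmetic (Theorem 4).

To our knowledge, no earlier short recurrence is known to be both spectrum-adaptive and forward stable for arbitrary spectra.

## 2 Problem setup and model assumptions

### 2.1 Problem setup

Let $A=A(\theta)\in\mathbb R^{n\times n}$ be symmetric and continuously differentiable in $\theta$. We scale it so that $\sigma(A)\subset\mathcal I=[a,b]\subset[-1,1]$. Let $u$ be a fixed real unit vector. A complex Hermitian problem reduces to a real one of dimension $2n$ by separating real and imaginary parts.

Dots denote derivatives along one parameter direction, and $E=\dot A$. Norms are Euclidean or spectral unless marked, and $C$ denotes an absolute constant that may change between occurrences. Let $u_\lambda$ be the projection of $u$ onto the eigenspace of $\lambda$. Our only assumption on the pair $(A,u)$ is

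$$\gamma:=\min_{\lambda\in\sigma(A)}\|u_\lambda\|^2>0 .\tag{2}$$

Repeated and arbitrarily close eigenvalues are allowed.

Randomization supplies (2) for any fixed $A$. If $\zeta\sim\mathcal N(0,I/n)$, $\|w\|\le1$, and $u=(w+\zeta)/\|w+\zeta\|$, then

$$\Pr\left[\gamma\ge \delta^3/(16n^3)\right]\ge1-\delta .\tag{3}$$

Indeed, each coordinate of $w+\zeta$ in an eigenbasis has modulus below $\delta/(2n^{3/2})$ with probability at most $\delta/(2n)$. By Markov's inequality, $\|w+\zeta\|^2>4/\delta$ with probability at most $\delta/2$.

The case $w=0$ covers Gaussian probes for trace estimation. A prescribed vector $w$ is covered by the exact identities

$$w^\top Fw=\tfrac12\sum_\pm(w\pm\zeta)^\top F(w\pm\zeta)-\zeta^\top F\zeta,\qquad Fw=F(w+\zeta)-F\zeta,\qquad F=f(A).$$

### 2.2 Access and arithmetic model

As in [18], we use products $A(\theta)v$ and vector–Jacobian products (VJPs) $\nabla_\theta\,(y^\top A(\theta)v)$. The parameters are scaled so that $\|D_\theta A[h]\|\le\|h\|$.

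Theorem 4 uses a normwise arithmetic model similar to that of [2], with accuracy parameter $\varepsilon$:

- Scalar operations, norms, and the stored copy of $u$ have relative error at most $\varepsilon$.
- An update $v+cy$ has error at most $\varepsilon(\|v\|+|c|\|y\|)$.
- A product $Av$ has error at most $\varepsilon\|v\|$.
- Inner products and VJPs have error at most $\varepsilon\|v\|\|y\|$.

For standard vector operations and explicitly stored matrices, $\varepsilon$ is the unit roundoff times a polynomial in $n$.

## 3 Background

### 3.1 Stability of the Lanczos recurrence

Paige [15] explained how Lanczos loses orthogonality. Greenbaum [8] showed that the computed coefficients are exact for a larger matrix whose eigenvalues lie in small intervals around those of $A$. Chen [2] recently gave a simpler construction with interval widths linear in the precision. Approximations to $f(A)u$ also remain accurate [13].

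These results do not say that the computed vectors or coefficients are close to the exact ones, and in general they are not. Splitting an eigenvalue into a tight cluster can substantially change a Gauss quadrature even in exact arithmetic [14]. Chen and Trogdon [4] prove forward stability when the spectral measure is close to a regular density on a single interval.

### 3.2 Gradients of matrix functions

Derivatives of Krylov iterations are studied in [6, 7, 11]. Other methods approximate the Fréchet derivative $L_f(A,\cdot)$ directly [10, 12, 18]. Their output is generally not the derivative of the computed value.

Chebyshev expansions can be differentiated with a constant number of vectors by running their recurrence backward [1], but they do not adapt to the spectrum. Generic checkpointing costs a logarithmic factor in both time and storage [9]. We use the reversal idea of [1] and prove that it is stable for our adaptive recurrence.

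### 3.3 Earlier ideas used in the analysis

With a nonzero previous vector, the Lanczos step is a discrete Neumann system of the type studied by Ragnisco [17]. The isospectral identity in Lemma 6 is a Lax representation in the tradition of Moser and Veselov [19]. Lifting nonorthogonal Lanczos vectors to orthonormal ones follows Paige [16] and Chen [2]. Recovering coefficient variations from a triangular change of basis is the discrete Gelfand–Levitan idea, which Druskin, Borcea, and Knizhnerman [5] applied to Lanczos. We pass from resolvents to other functions as in [3]. Our contribution is the initialization and the error, sensitivity, and stability results that it makes possible.

## 4 Stable differentiation of a regularized Lanczos recurrence

Proofs are in Appendix A. Theorems 1–3 concern exact arithmetic.

### 4.1 The recurrence and its quadrature

Equip $\mathbb C^n$ with the real inner product $\langle v,y\rangle=\operatorname{Re}v^*y$. Fix $0<\eta\le1/2$ and set

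$$z_0=-\mathrm iu,\qquad z_1=u,\qquad\beta_0=\eta .\tag{4}$$

For $k\ge1$, put $p_k=\beta_{k-1}z_{k-1}$ and take the standard step

$$y=Az_k-p_k,\quad \alpha_k=\langle z_k,y\rangle,\quad r=y-\alpha_kz_k,\quad\beta_k=\|r\|,\quad z_{k+1}=r/\beta_k .\tag{5}$$

Let $T$ be the real symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_m$ and off-diagonal $\beta_1,\dots,\beta_{m-1}$. Let $v_k=\operatorname{Re}z_k$ and $V=[v_1,\dots,v_m]$. We use the approximations

$$\phi\approx\widehat\phi:=\operatorname{Re}\,e_1^\top f(T-\mathrm i\eta e_1e_1^\top)e_1,\qquad f(A)u\approx Vf(T)e_1 .\tag{6}$$

Setting $\eta=0$ recovers the classical formulas.

Write $\Sigma=\sigma(A)+[-2\eta,2\eta]$, $\mathcal I_\eta=[a-2\eta,b+2\eta]$, and $\varrho(x)=\operatorname{dist}(x,\mathcal I_\eta)$. Let $\Pi_m$ denote the polynomials of degree at most $m$, and define

$$M(x)=e_1^\top(x-T)^{-1}e_1,\qquad \tau(x)=\frac{\beta_1\cdots\beta_m}{\det(x-T)},\qquad \Delta_m(x)=\min_{q\in\Pi_m,\ q(x)=1}\ \max_{\Sigma}|q| .$$

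**Theorem 1 (Structure and exact error).**

(a) *The recurrence never breaks down. For all $k$, $|\alpha_k|\le1$ and $\eta\le\beta_k\le1+\eta$.*

(b) *The numbers $\alpha_k,\beta_k$, $k\ge1$, are the Jacobi coefficients of the measure $\nu$ defined by*
$$\int h\,d\nu=\mathbb E_t\,u^\top h(A+tuu^\top)u,$$
*where $t$ has the semicircle law on $[-2\eta,2\eta]$. In particular, $\operatorname{supp}\nu\subset\Sigma$ and $\sigma(T)\subset\mathcal I_\eta$.*

(c) *For $x\in\mathbb C$ with $\varrho(x)\ge2\eta$,*

$$u^\top(x-A)^{-1}u-\frac{M}{1+\eta^2M^2}=\frac{\tau^2\,z_{m+1}^*(x-A)^{-1}z_{m+1}}{1+\eta^2M^2},\tag{7}$$

$$(x-A)^{-1}u-V(x-T)^{-1}e_1=\tau\,(x-A)^{-1}v_{m+1},\tag{8}$$

$$|\tau(x)|\le(1+2/\varrho(x))\,\Delta_m(x).\tag{9}$$

The fraction $M/(1+\eta^2M^2)$ is the mean of $e_1^\top(x-T\pm\mathrm i\eta e_1e_1^\top)^{-1}e_1$ over both signs. Since $\tau=O(x^{-m})$ at infinity, (7) shows that $\widehat\phi=\phi$ for every real $f\in\Pi_{2m-1}$, whatever the value of $\eta$.

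The quantity $\Delta_m$ is the min–max problem on small intervals that appears in Greenbaum's bound for classical Lanczos in floating point [8]. There the interval width is set by rounding. Here the user sets it.

### 4.2 Sensitivity of the recurrence

**Theorem 2 (Polynomial sensitivity).** *Let $\Gamma=m^2\log(2m)/(\eta\gamma)$. For $1\le k\le m$,*

$$|\dot\alpha_k|+\frac{|\dot\beta_k|}{\beta_k}\le C\,\Gamma\|E\|,\qquad \|\dot z_{k+1}\|\le C\,m\Gamma\|E\| .\tag{10}$$

The bound holds for every $m$, including $m>n$. Section 5 shows that classical Lanczos has no such bound, and that the factor $1/(\eta\gamma)$ for the vectors cannot be reduced.

### 4.3 Convergence of exact gradients

Call $f$ *admissible* if it is real on $\mathcal I_\eta$ and

$$f(s)=f(a)+\int\left(\frac1{x-s}-\frac1{x-a}\right)d\mu(x),\qquad B:=1+\int\varrho^{-2}\,d|\mu|<\infty,\tag{11}$$

for a complex, locally finite measure $\mu$ on $\{\varrho\ge2\eta\}$. By Cauchy's formula, this includes every $f$ that is real on $\mathcal I_\eta$ and analytic near $\{\varrho\le2\eta\}$. When $a\ge4\eta$, the functions $1/s$, $\log s$, and $s^{\pm1/2}$ have such representations with $\mu$ supported on $(-\infty,0]$.

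**Theorem 3 (Error relative to the true derivative).**

(a) *For admissible $f$,*

$$|\phi-\widehat\phi|\le\frac43\int\frac{|\tau|^2}{\varrho}\,d|\mu|,\qquad |\partial_\theta\phi-\partial_\theta\widehat\phi|\le Cm\Gamma\|E\|\int|\tau|^2\,\frac{1+\varrho}{\varrho^2}\,d|\mu| .\tag{12}$$

*The vector $f(A)u-Vf(T)e_1$ and its derivative satisfy the same bounds with $|\tau|$ in place of $|\tau|^2$.*

(b) *If $f$ is only $C^1$ near $\mathcal I_\eta$ and $m\ge2$, then*

$$\left\|\partial_\theta\big(f(A)u-Vf(T)e_1\big)\right\|\le Cm^{3/2}\Gamma\|E\|_F\min_{q\in\Pi_{m-2}}\max_{\mathcal I_\eta}|f'-q| .$$

In (12) the value and the gradient share the squared residual $|\tau|^2$. It can be computed from the coefficients, or bounded in advance by (9). Unlike [18, Theorem 2], these estimates contain no unknown basis sensitivity, and they compare with the true derivative.

### 4.4 Practical implementation

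Algorithm 1 applies ordinary reverse mode to (5). It regenerates the vectors by running the recurrence backward. Sans-serif letters denote cotangents.

> **Algorithm 1: Value and exact gradient of $\widehat\phi$**
>
> 1. Run (4)–(5) for $m$ steps. Keep the coefficients and the last two vectors.
> 2. Compute $\widehat\phi$ and its partial derivatives $\widehat\phi_{\alpha_k}$, $\widehat\phi_{\beta_k}$ from (6).
> 3. Set $\mathsf z=\mathsf p=0$ and $g=0$. For $k=m,\dots,1$:
>    - $\mathsf r\leftarrow\mathsf z/\beta_k+\big(\widehat\phi_{\beta_k}+\langle\mathsf p,z_k\rangle-\langle\mathsf z,z_{k+1}\rangle/\beta_k\big)z_{k+1}$
>    - $\mathsf a\leftarrow\widehat\phi_{\alpha_k}-\langle\mathsf r,z_k\rangle$, then $\mathsf y\leftarrow\mathsf r+\mathsf az_k$
>    - $g\leftarrow g+\nabla_\theta\langle\mathsf y,A(\theta)z_k\rangle$, with $\mathsf y$ and $z_k$ held fixed
>    - $\mathsf z\leftarrow A\mathsf y+\beta_k\mathsf p-\alpha_k\mathsf r+\mathsf a(\alpha_kz_k+\beta_kz_{k+1})$, then $\mathsf p\leftarrow-\mathsf y$
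>    - $z_{k-1}\leftarrow\big((A-\alpha_k)z_k-\beta_kz_{k+1}\big)/\beta_{k-1}$, and discard $z_{k+1}$
> 4. Return $\widehat\phi$ and $g=\nabla_\theta\widehat\phi$.

**Theorem 4 (Forward stability).** *Let $f$ be admissible and let $N=2mB/(\eta\gamma)$. Run Algorithm 1 in the model of Section 2.2. Assume that the $m\times m$ problem in Line 2 is evaluated at the computed coefficients with error at most $B\varepsilon$. There is an absolute constant $c$ such that, if $\varepsilon\le N^{-c}$, no breakdown occurs and the computed $\alpha_k$, $\beta_k$, $z_k$, $\widehat\phi$, and $g$ are all within $N^c\varepsilon$ of their exact values.*

Accuracy $\delta$ therefore needs only $\log(1/\varepsilon)=O(\log(N/\delta))$. With a Gaussian start and a fixed failure probability, (3) makes this $O(\log(nmB/(\eta\delta)))$ for every $A$.

**Complexity and memory.** A complex product counts as two real ones. Algorithm 1 uses at most $6m$ real products, $2m$ real VJPs, and $O(nm)$ further operations outside Line 2. It stores $O(n+m)$ numbers, apart from the gradient and the workspace for the operator and the small problem.

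The general method of [18] uses $O(nm^2)$ further operations. It needs $O(nm)$ storage, or order $m^2$ products when restricted to a constant number of vectors.

## 5 Examples

### 5.1 The matrix logarithm

Let $\mathcal I=[1/\kappa,1]$, $\eta=1/(6\kappa)$, and $f=\log$. Then $\mu$ is Lebesgue measure on $(-\infty,0]$, $\varrho(-t)\ge t+1/(2\kappa)$, and $B\le1+2\kappa$.

The eigenvalues of $T$ lie in $(0,2)$, so $|\tau(-t)|\le2|\tau(0)|/(2+t)$ for $t\ge0$. Equations (9) and (12) give

$$|\partial_\theta\phi-\partial_\theta\widehat\phi|\le C\kappa^3m\Gamma\|E\|\,\Delta_m(0)^2 .$$

For $\|E\|\le1$, Chebyshev polynomials show that $m=O(\sqrt\kappa\log(2\kappa/(\gamma\delta)))$ steps always give gradient error at most $\delta$.

Favorable spectra need far fewer steps. Suppose $\kappa\ge3$ and $\sigma(A)\subset[1/\kappa,2/\kappa]\cup\{1\}$. The polynomial $(1-s)(1-2\kappa s/3)$ has modulus at most $5/9$ on $\Sigma$, so $\Delta_{2k}(0)\le(5/9)^k$. Hence $m=O(\log(\kappa/(\gamma\delta)))$ steps suffice, and the algorithm needs no knowledge of this structure.

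### 5.2 Exponential sensitivity without regularization

The following example quantifies the known effect of splitting an eigenvalue [14]. Let $1$ be a repeated eigenvalue of $A$, with the rest of the spectrum in $[-1/2,1/2]$. Let $q$ be the normalized projection of $u$ onto the eigenspace of $1$, and put $\gamma_1=(q^\top u)^2$. Choose a unit vector $q'\perp q$ in that eigenspace, and let $E=qq'^\top+q'q^\top$.

Classical Lanczos gives $v_k=P_k(A)u$, where $P_k$ is the orthonormal polynomial of degree $k-1$. Thus $q'^\top\dot v_k=\sqrt{\gamma_1}P_k'(1)$. For $k\ge2$, orthogonality to $s^{k-2}$ gives $\gamma_1|P_k(1)|\le2^{2-k}$. The Christoffel–Darboux formula gives

$$1\le\sum_{j\le k}P_j(1)^2=\beta_k\big(P_{k+1}'P_k-P_k'P_{k+1}\big)(1).$$

Since $\beta_k\le1$, it follows that, until termination,

$$\|\dot v_k\|+\|\dot v_{k+1}\|\ge\gamma^{3/2}2^{k-2}.$$

This is an exact-arithmetic effect, so reorthogonalization does not remove it.

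### 5.3 Sharpness of the factor $1/(\eta\gamma)$

Take $A=\operatorname{diag}(0,1,1)$, $E=e_2e_3^\top+e_3e_2^\top$, and $u=(c,s,0)$, where $s=\sqrt\gamma$, $c=\sqrt{1-\gamma}$, and $\gamma\le1/2$. Put $y_k=e_2^\top z_k$. Differentiating the third coordinate of the recurrence and using (14)–(15) below gives

$$e_3^\top\dot z_4=\frac1{\eta\gamma}\sum_{j=1}^3\operatorname{Im}(\bar y_jy_4)\,y_j .$$

Conjugate this identity, multiply by $y_4$, and take imaginary parts. Since $|y_4|\le1$, we get $\eta\gamma\|\dot z_4\|\ge(\operatorname{Im}\bar y_2y_4)^2$.

As $\eta\to0$, direct calculation gives

$$z_2\to(-s,c,0),\qquad \beta_2z_3=\frac{\mathrm i\eta}{cs}(-c^3,s^3,0)+O(\eta^2),\qquad z_4\to\frac{\mathrm i\,(s^3,c^3,0)}{\sqrt{c^6+s^6}} .$$

Therefore $\liminf_{\eta\to0}\eta\gamma\|\dot z_4\|\ge c^8/(c^6+s^6)\ge1/4$.

## 6 Limitations and future work

Our results are theoretical, and we report no experiments. The powers of $m$ and the exponent $c$ are not optimized, so Theorem 4 does not certify single or double precision at realistic sizes. Choosing $\eta$ in practice needs study, since a larger value improves the stability bounds but widens $\Sigma$.

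Forward stability here means closeness to the exact *regularized* recurrence. Its vectors are only locally orthogonal, and several Ritz values can approximate one eigenvalue. The guarantee (3) holds for each fixed matrix, so an optimizer should draw new probes as $\theta$ changes. Block and non-Hermitian versions remain open.

## References

1. K. Barros and Y. Kato. Efficient Langevin simulation of coupled classical fields and fermions. *Phys. Rev. B* 88, 2013.
2. T. Chen. A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268, 2026.
3. T. Chen, A. Greenbaum, C. Musco, and C. Musco. Error bounds for Lanczos-based matrix function approximation. *SIAM J. Matrix Anal. Appl.* 43, 2022.
4. T. Chen and T. Trogdon. Stability of the Lanczos algorithm on matrices with regular spectral distributions. arXiv:2302.14842, 2023.
5. V. Druskin, L. Borcea, and L. Knizhnerman. On the sensitivity of Lanczos recursions to the spectrum. *Linear Algebra Appl.* 396, 2005.
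6. S. Gratton, D. Titley-Peloquin, P. Toint, and J. T. Ilunga. Differentiating the method of conjugate gradients. *SIAM J. Matrix Anal. Appl.* 35, 2014.
7. P. Hovland and J. Hückelheim. Differentiating through linear solvers. arXiv:2404.17039, 2024.
8. A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113, 1989.
9. A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.* 1, 1992.
10. P. Kandolf, A. Koskela, S. D. Relton, and M. Schweitzer. Computing low-rank approximations of the Fréchet derivative of a matrix function using Krylov subspace methods. *Numer. Linear Algebra Appl.* 28, 2021.
11. N. Krämer, P. Moreno-Muñoz, H. Roy, and S. Hauberg. Gradients of functions of large matrices. *NeurIPS*, 2024.
12. D. Kressner and P. Oehme. A novel Krylov subspace method for approximating Fréchet derivatives of large-scale matrix functions. arXiv:2601.21799, 2026.
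13. C. Musco, C. Musco, and A. Sidford. Stability of the Lanczos method for matrix function approximation. *SODA*, 2018.
14. D. P. O'Leary, Z. Strakoš, and P. Tichý. On sensitivity of Gauss–Christoffel quadrature. *Numer. Math.* 107, 2007.
15. C. C. Paige. Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. *Linear Algebra Appl.* 34, 1980.
16. C. C. Paige. An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. *SIAM J. Matrix Anal. Appl.* 31, 2010.
17. O. Ragnisco. A discrete Neumann system. *Phys. Lett. A* 167, 1992.
18. N. Singh, K. Barros, and X. S. Li. Fast and stable gradient approximation for quadratic forms of Hermitian matrix functions. arXiv:2605.12801, 2026.
19. J. Moser and A. P. Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Comm. Math. Phys.* 139, 1991.

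## Appendix A: Proofs for Section 4

### A.1 Orbits and scalar propagators

An *orbit* consists of unit vectors $z_k\in\mathbb C^n$ and numbers $\alpha_k\in\mathbb R$, $\beta_k>0$, indexed by consecutive integers, with

$$Az_k=\beta_kz_{k+1}+\alpha_kz_k+\beta_{k-1}z_{k-1},\qquad\langle z_k,z_{k+1}\rangle=0 .\tag{13}$$

The data $(z_0,z_1,\beta_0)$ determine an orbit in both directions until a residual vanishes: set $\alpha_k=\langle z_k,Az_k\rangle$ and solve (13) for the missing neighbor.

Multiplying (13) by $z_k^*$ and taking imaginary parts shows that $\beta_k\operatorname{Im}(z_k^*z_{k+1})$ is constant. For the data (4) it equals $\eta$, so every residual has norm at least $\eta$. The resulting *base orbit* thus exists for all $k\in\mathbb Z$ and has $\beta_k\ge\eta$.

Using the base orbit, write $(\mathcal Jy)_k=\beta_ky_{k+1}+\alpha_ky_k+\beta_{k-1}y_{k-1}$. Let $k\mapsto s_{kj}(x)$ solve $\mathcal Jy=xy$ with $y_j=0$ and $\beta_jy_{j+1}=1$. For $k\ne j$, $s_{kj}$ is a polynomial of degree $|k-j|-1$.

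If $H$ is Hermitian and $(\mathcal J\xi)_k-H\xi_k=F_k$, variation of constants gives

$$\xi_k=\beta_0s_{k0}(H)\xi_1-\beta_0s_{k1}(H)\xi_0+\sum_{j=1}^{k-1}s_{kj}(H)F_j\qquad(k\ge1).\tag{14}$$

For $k\le0$, the sum is replaced by $-\sum_{j=k+1}^0$. The same formulas hold with any other origin of indices.

For real $x$ and a complex solution of $\mathcal Jy=xy$, the Wronskian $\mathcal W=\beta_k\operatorname{Im}(\bar y_ky_{k+1})$ is constant. If $\mathcal W\ne0$, then

$$s_{kj}(x)=\operatorname{Im}(\bar y_jy_k)/\mathcal W,\tag{15}$$

because both sides solve the same initial-value problem. In particular, $s_{kj}=-s_{jk}$.

**Lemma 5 (Propagators near the spectrum).** *Let $S=1/(\eta\gamma)$. Then $|s_{kj}(\lambda)|\le S$ for all $\lambda\in\sigma(A)$ and all $k,j$. If $\operatorname{dist}(x,\sigma(A))\le1/(2mS)$ and $|k-j|\le m+1$, then $|s_{kj}(x)|\le2S$.*

*Proof.* The sequence $y_k=u_\lambda^\top z_k/\|u_\lambda\|$ solves $\mathcal Jy=\lambda y$. It has $|y_k|\le1$ and $\mathcal W=\eta\|u_\lambda\|^2$, so (15) gives the first claim.

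Let $\lambda$ be an eigenvalue nearest to $x$, and let $k>j$. By (14),

$$s_{kj}(x)=s_{kj}(\lambda)+(x-\lambda)\sum_{l=j+1}^{k-1}s_{kl}(\lambda)s_{lj}(x).$$

The sum has at most $m$ terms, so induction on $k$ gives the bound $2S$. Antisymmetry covers $k<j$. ∎

### A.2 An orthonormal lift

Consider any orbit. Put $\mathbf z_k=(\operatorname{Re}z_k,\operatorname{Im}z_k)\in\mathbb R^{2n}$ and $\mathbf A=A\oplus A$. For $|\omega|=1$, define matrices acting on $\mathbb C^{2n}$ by

$$U_k=I+(\omega-1)\mathbf z_k\mathbf z_k^\top,\qquad L_k=\mathbf A+\beta_k\left[(\omega-1)\mathbf z_k\mathbf z_{k+1}^\top+(\bar\omega-1)\mathbf z_{k+1}\mathbf z_k^\top\right].$$

Each $U_k$ is unitary and each $L_k$ is Hermitian. Define $W_k$ in both directions by $W_0=I$ and $W_k=W_{k-1}U_k^*$. Set

$$\psi_k(\omega)=W_{k-1}\mathbf z_k,\qquad L=L_0 .$$

Then $\|\psi_k(\omega)\|=1$, $\psi_k(1)=\mathbf z_k$, $\psi_1=\mathbf z_1$, and $\psi_0=\omega\mathbf z_0$. Write $\mathbb E_\omega$ for the average over the unit circle, and $(\psi,\psi')=\mathbb E_\omega\operatorname{Re}\psi^*\psi'$.

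**Lemma 6 (Lift).** *We have $L_k=W_k^*LW_k$. The $\psi_k$ are orthonormal for $(\cdot,\cdot)$, and*

$$L\psi_k=\beta_k\psi_{k+1}+\alpha_k\psi_k+\beta_{k-1}\psi_{k-1}.\tag{16}$$

*Proof.* By (13),

$$L_{k-1}\mathbf z_k=\alpha_k\mathbf z_k+\beta_k\mathbf z_{k+1}+\omega\beta_{k-1}\mathbf z_{k-1},\qquad L_k\mathbf z_k=\alpha_k\mathbf z_k+\bar\omega\beta_k\mathbf z_{k+1}+\beta_{k-1}\mathbf z_{k-1}.$$

Hence the Hermitian matrices $U_kL_{k-1}U_k^*$ and $L_k$ agree on $\mathbf z_k$. Both have the same compression to $\mathbf z_k^\perp$ as $\mathbf A$, so they are equal. This proves the first claim.

Apply $W_{k-1}$ to the first displayed identity. Since $W_{k-1}\mathbf z_{k+1}=\psi_{k+1}$ and $\omega W_{k-1}\mathbf z_{k-1}=\psi_{k-1}$, we obtain (16).

Finally, for $j<k$,

$$\psi_j^*\psi_k=\bar\omega\,\mathbf z_j^\top U_{j+1}^*\cdots U_{k-1}^*\mathbf z_k .$$

This is a polynomial in $\bar\omega$ with no constant term, so its average is zero. ∎

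### A.3 Proof of Theorem 1

**Part (a).** The bound on $\alpha_k$ is immediate, and A.1 gave $\beta_k\ge\eta$. At $\omega=-1$, Lemma 6 gives, for every $k\in\mathbb Z$,

$$2\beta_k=\|L_k-\mathbf A\|\le\|L_0\|+1\le2+2\eta .$$

**Identities (7) and (8).** These are identities between rational functions, so we may take $x$ real and large. Let $R=(x-A)^{-1}$ and $(y_1,\dots,y_m)^\top=(x-T)^{-1}e_1$. Set $y_0=1/\eta$ and $y_{m+1}=0$. Then $(\mathcal Jy)_k=xy_k$ for $1\le k\le m$. Also $y_1=M$ and $\beta_my_m=\tau$.

The vectors $D_k=\beta_k(y_kz_{k+1}-y_{k+1}z_k)$ satisfy $D_k-D_{k-1}=y_k(A-x)z_k$. Therefore

$$\langle D_k,RD_k\rangle-\langle D_{k-1},RD_{k-1}\rangle=-y_k\langle z_k,D_k+D_{k-1}\rangle=\beta_ky_ky_{k+1}-\beta_{k-1}y_{k-1}y_k .$$

Sum over $1\le k\le m$, using $D_0=(1+\mathrm i\eta M)u$ and $D_m=\tau z_{m+1}$. The result is

$$\tau^2z_{m+1}^*Rz_{m+1}=(1+\eta^2M^2)\,u^\top Ru-M,$$

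which is (7).

Since $\operatorname{Re}z_0=0$, the real part of (13) reads $AV=VT+\beta_mv_{m+1}e_m^\top$. This gives (8).

**Part (b).** Let $\nu$ be the spectral measure at $e_1$ of the bounded infinite Jacobi matrix with entries $\alpha_k,\beta_k$, $k\ge1$. Let $M_\infty(x)=\int(x-s)^{-1}d\nu(s)$ and $G=u^\top Ru$. For large real $x$, we have $M\to M_\infty$ and $\tau\to0$ as $m\to\infty$. So (7) gives

$$1/G=1/M_\infty+\eta^2M_\infty .$$

The root that tends to zero as $x\to\infty$ is the Stieltjes transform of the semicircle law on $[-2\eta,2\eta]$, evaluated at $1/G$. By the Sherman–Morrison formula,

$$M_\infty=\mathbb E_t\frac{G}{1-tG}=\mathbb E_t\,u^\top(x-A-tuu^\top)^{-1}u .$$

This identifies $\nu$. Weyl's inequality gives $\operatorname{supp}\nu\subset\Sigma$, and $\sigma(T)$ lies in the convex hull of the support.

**Bound (9).** Let $P_1=1,\dots,P_{m+1}$ be the orthonormal polynomials of $\nu$. They satisfy $(x-T)(P_1,\dots,P_m)^\top=\beta_mP_{m+1}e_m$. Hence $P_{m+1}=1/\tau$ and

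$$\sum_{k\le m+1}|P_k(x)|^2\le|\tau|^{-2}(1+\beta_m^2/\varrho^2).$$

If $q\in\Pi_m$ and $q(x)=1$, Cauchy–Schwarz gives $1\le\|q\|_{L^2(\nu)}^2\sum_{k\le m+1}|P_k(x)|^2$. Together with $\beta_m\le2$, this proves (9). ∎

### A.4 Proof of Theorem 2

We first extend Lemma 5 to the spectrum of the lifted operator.

**Lemma 7 (Lifted propagators).** *On the base orbit, if $|k-j|\le m+1$, then*
$$\mathbb E_\omega\|s_{kj}(L)\|\le CmS\log(2m).$$

*Proof.* Fix $\omega\ne-1$. Let $Le=xe$ with $e\neq0$ and $x\notin\sigma(A)$. By (16), the sequence $y_l=\psi_l^*e$ solves $\mathcal Jy=xy$.

The vector $e^{(l)}=W_l^*e$ satisfies $L_le^{(l)}=xe^{(l)}$. It also satisfies $\mathbf z_{l+1}^\top e^{(l)}=y_{l+1}$ and $\mathbf z_l^\top e^{(l)}=\omega y_l$. Thus

$$(x-\mathbf A)e^{(l)}=(\omega-1)\beta_l(y_{l+1}\mathbf z_l-y_l\mathbf z_{l+1}).$$

The left side is nonzero, so $\omega\ne1$ and $y\not\equiv0$. Apply the real row vector $\mathbf z_{l+1}^\top(x-\mathbf A)^{-1}$, multiply by $\bar y_{l+1}/(\omega-1)$, and take imaginary parts. For every $l$, this gives

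$$|y_{l+1}|^2\operatorname{Im}\frac1{\omega-1}=\mathcal W\;\mathbf z_{l+1}^\top(x-\mathbf A)^{-1}\mathbf z_{l+1}.$$

We have $|\operatorname{Im}(\omega-1)^{-1}|=|1+\omega|/(2|1-\omega|)\ge|1+\omega|/4$. It follows that $\mathcal W\ne0$, and (15) yields

$$|1+\omega|\,|s_{kj}(x)|\le\frac4{\operatorname{dist}(x,\sigma(A))}.$$

Use this for eigenvalues of $L$ farther than $1/(2mS)$ from $\sigma(A)$, and use Lemma 5 for the others. In both cases the matrix

$$Q(t)=(1+e^{\mathrm it})\,s_{kj}\big(L(e^{\mathrm it})\big)$$

satisfies $\|Q(t)\|\le8mS$.

Now $Q$ is a trigonometric polynomial of degree at most $m+1$, and $Q(\pi)=0$. Bernstein's inequality states that $\|h'\|_\infty\le d\|h\|_\infty$ for a trigonometric polynomial $h$ of degree $d$. Applying it to each matrix element $v^*Q(t)v'$ gives

$$\|Q(t)\|\le8mS\min\{1,(m+1)|t-\pi|\}.$$

Divide by $|1+e^{\mathrm it}|\ge2|t-\pi|/\pi$ and integrate over $[0,2\pi]$. ∎

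The next statement also allows the state to vary, which Theorem 4 will need. Theorem 2 is the case $j=1$ with fixed initial data, after rescaling the direction.

**Proposition 8 (Sensitivity to the matrix and the state).** *Let $A$, $z_j$, and $p_j=\beta_{j-1}z_{j-1}$ vary differentiably about their values on the base orbit, subject to $\|z_j\|=1$ and $\langle z_j,p_j\rangle=0$. Suppose $\|\dot A\|+\|\dot z_j\|+\|\dot p_j\|\le1$. Then, for $j\le k<j+m$,*

$$|\dot\alpha_k|+|\dot\beta_k|/\beta_k\le C\Gamma,\qquad\|\dot z_{k+1}\|\le Cm\Gamma .$$

*Proof.* Shift indices so that $j=1$, and build the lift from the new origin. Lemma 5 is unaffected. So is Lemma 7, because the $L_k$ are unitarily equivalent. By continuity, the perturbed orbit exists on any fixed finite range of indices, and Lemma 6 applies to it.

*Step 1: the variation with frozen coefficients.* Define $\xi_k(\omega)$ by

$$(\mathcal J\xi)_k-L\xi_k=\dot L\psi_k,\qquad\xi_1=\dot\psi_1,\qquad\beta_0\xi_0=\beta_0\dot\psi_0+\dot\beta_0\psi_0 .$$

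Then $\|\xi_1\|=\|\dot z_1\|\le1$ and $\|\beta_0\xi_0\|=\|\dot p_1\|\le1$. Since $L-\mathbf A$ is bilinear in $z_1$ and $p_1$, we also have $\|\dot L\|\le C$. By (14) and Lemma 7,

$$\Xi:=\max_{1-m\le k\le m+1}\mathbb E_\omega\|\xi_k\|\le C\Gamma .\tag{17}$$

Since $L(1)=\mathbf A$, Lemma 5 gives $\|\xi_k(1)\|\le CmS$ on the same range. Each $\psi_l(\omega)$ is a unit vector, so $|(\psi_l,\xi_k)|\le\Xi$ for every $l$.

*Step 2: the remainder is triangular.* Let $\chi_k=\dot\psi_k-\xi_k$. Differentiating (16) gives

$$\beta_k\chi_{k+1}+\beta_{k-1}\chi_{k-1}=(L-\alpha_k)\chi_k-\dot\beta_k\psi_{k+1}-\dot\alpha_k\psi_k-\dot\beta_{k-1}\psi_{k-1},\tag{18}$$

with $\chi_1=0$ and $\chi_0\in\mathbb R\psi_0$. By (16), applying $L$ extends a range of indices by one on each side. Induction in both directions therefore shows that

$$\chi_k\in\operatorname{span}\{\psi_l:2-k\le l\le k\}\quad(k\ge1),\qquad \chi_k\in\operatorname{span}\{\psi_l:k\le l\le-k\}\quad(k\le0).\tag{19}$$

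The coefficients in these spans are real and independent of $\omega$. By orthonormality they equal $c_{lk}=(\psi_l,\chi_k)$.

*Step 3: orthonormality determines the remainder.* Fix $1\le k\le m+1$ and $2-k\le l<k$. By (19), $(\chi_l,\psi_k)=0$. Differentiating $(\psi_l,\psi_k)=0$ and $(\psi_k,\psi_k)=1$ gives

$$c_{lk}=-(\psi_l,\xi_k)-(\xi_l,\psi_k),\qquad c_{kk}=-(\psi_k,\xi_k).$$

Every coefficient of $\chi_k$ thus has modulus at most $2\Xi$. Evaluating $\dot\psi_k=\xi_k+\chi_k$ at $\omega=1$ gives

$$\|\dot z_k\|\le\|\xi_k(1)\|+2(2k-1)\Xi\le Cm\Gamma .$$

Finally, for $1\le k\le m$, pair (18) with $\psi_{k+1}$ and with $\psi_k$:

$$\dot\beta_k/\beta_k=c_{kk}-c_{k+1,k+1},\qquad\dot\alpha_k=\beta_{k-1}c_{k-1,k}-\beta_kc_{k,k+1}.$$

Both are $O(\Gamma)$ by (17). ∎

### A.5 Proof of Theorem 3

**Part (a).** The numerical ranges of $T\pm\mathrm i\eta e_1e_1^\top$ lie in $\{\varrho\le\eta\}$. On $\{\varrho<2\eta\}$, $f$ is analytic and satisfies $f(\bar s)=\overline{f(s)}$. Hence $\widehat\phi$ is the mean of $e_1^\top f(T\pm\mathrm i\eta e_1e_1^\top)e_1$ over both signs.

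By (11), the scalar and vector errors are the $\mu$-integrals of (7) and (8). The constant terms cancel because $\|u\|=1$ and $Ve_1=u$. We may differentiate under the integral, since derivatives of the resolvent forms are $O(\varrho^{-2})$ locally uniformly in $\theta$. For the vector form this uses $\dot Ve_1=0$.

On the support of $\mu$ we have $|M|\le1/\varrho$ and $|1+\eta^2M^2|\ge3/4$. This gives the bounds on the values. For the derivatives, Theorem 2 gives $\|\dot T\|\le C\Gamma\|E\|$, and then

$$\left|\frac{\dot\tau}\tau\right|=\left|\sum_{k=1}^m\frac{\dot\beta_k}{\beta_k}+\operatorname{tr}\big((x-T)^{-1}\dot T\big)\right|\le Cm\Gamma\|E\|\left(1+\frac1\varrho\right),$$

$$\left|\partial_\theta\big(z_{m+1}^*Rz_{m+1}\big)\right|+\left\|\partial_\theta(Rv_{m+1})\right\|\le\frac{3\|\dot z_{m+1}\|}\varrho+\frac{2\|E\|}{\varrho^2},\qquad\eta^2|M\dot M|\le\frac{\|\dot T\|}{4\varrho}.$$

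The product rule applied to (7) and (8) completes the proof of (a).

**Part (b).** Choose $p\in\Pi_{m-1}$ so that $p'$ attains the minimum and $p(a)=f(a)$. Put $h=f-p$, so that $\|h\|_\infty\le4\|h'\|_\infty$ on $\mathcal I_\eta$.

The relation $AV=VT+\beta_mv_{m+1}e_m^\top$ implies $Vp(T)e_1=p(A)u$ for every $\theta$. The derivative in question is therefore

$$L_h(A,E)u-\dot Vh(T)e_1-VL_h(T,\dot T)e_1 .$$

In an eigenbasis of $H$, the map $L_h(H,\cdot)$ multiplies entries by divided differences of $h$. So $\|L_h(H,F)\|_F\le\|h'\|_\infty\|F\|_F$. The claim follows from $\|V\|\le\sqrt m$, $\|\dot V\|\le Cm^{3/2}\Gamma\|E\|$, and $\|\dot T\|_F\le C\sqrt m\,\Gamma\|E\|$. ∎

### A.6 Proof of Theorem 4

Tildes denote computed quantities. Call a quantity *small* if it is at most $N^{c'}\varepsilon$ for an absolute constant $c'$. This exponent increases only a fixed number of times below, and we choose $c$ last.

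**Products of Jacobians.** Regard (5) as a map $\Phi:(z_k,p_k)\mapsto(z_{k+1},\beta_kz_k)$, defined wherever $r\ne0$. Let $X_k=(z_k,p_k)$ and $J_k=D\Phi(X_k)$. Since $\beta_k\ge\eta$, we have $\|J_k\|\le C/\eta$.

The first output of $\Phi$ is always a unit vector. If the first input is a unit vector, the two outputs are orthogonal. So $\Phi^2$ sends a neighborhood of $X_j$ into the constraint set of Proposition 8. Applying that proposition at index $j+2$ gives

$$\|J_{k-1}\cdots J_j\|\le Cm\Gamma\eta^{-2}\qquad(1\le j\le k\le m+1).\tag{20}$$

**Forward pass.** Choose $K=N^{c_0}\ge m+1$, with $c_0$ absolute, so that $K$ exceeds the right side of (20) and the initial state has error at most $K\varepsilon$. Increase $c_0$ so that the following hold within distance $1/K$ of each $X_k$:

- The residual has norm at least $\eta/2$.
- The first two derivatives of $\Phi$, $\alpha$, and $\beta$ are bounded by $K$.
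- One computed step has error at most $K\varepsilon$.

This is possible because a step consists of a fixed number of operations on bounded quantities, with one division by $\beta$.

Let $d_k=\widetilde X_k-X_k$. While $\|d_k\|\le1/K$, we have

$$d_{k+1}=J_kd_k+h_k,\qquad\|h_k\|\le K(\varepsilon+\|d_k\|^2).$$

By (20), $\|d_k\|\le K^3(\varepsilon+\max_{l<k}\|d_l\|^2)$. If $4K^6\varepsilon\le1$, induction gives $\|d_k\|\le2K^3\varepsilon$ for all $k\le m+1$. Thus no breakdown occurs, and the errors in the vectors and coefficients are small.

**The small problem.** Suppose $\|T'-T\|\le\eta/2$. On the support of $\mu$, the resolvents of $T'\pm\mathrm i\eta e_1e_1^\top$ have norm at most $4/\varrho$. By (11), the first and second derivatives of $\widehat\phi$ in the coefficients are bounded there by $CB$ and $CB/\eta$. Hence all outputs of Line 2 have small error.

**Reversal.** Suppose the two most recent regenerated vectors have norm at most $2$. Then the next one satisfies the linear recurrence in (13), with exact coefficients, up to a small residual. The two starting vectors also have small errors.

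Apply (14) backward from indices $m$ and $m+1$, with $H=A$. Since $\|s_{kj}(A)\|\le S$, the error in the next vector is at most $CmS$ times a fixed small quantity. For large enough $c$ this is below $1$, which closes the induction. All regenerated vectors therefore have small error.

**Adjoint pass.** Let $Y_k$ be the pair $(\mathsf z,\mathsf p)$ after iteration $k$ of Line 3, with $Y_{m+1}=0$. Those updates are the chain rule for (5). In exact arithmetic,

$$Y_k=J_k^\top Y_{k+1}+b_k,\qquad b_k=\widehat\phi_{\alpha_k}\nabla\alpha(X_k)+\widehat\phi_{\beta_k}\nabla\beta(X_k).$$

By (20), $\max_k\|Y_k\|\le N^{O(1)}$.

One iteration is affine in $Y_{k+1}$ and uses a fixed number of operations. Its other inputs have small errors, and it divides only by numbers of size at least $\eta/2$. Consequently,

$$\widetilde Y_k=J_k^\top\widetilde Y_{k+1}+b_k+h_k',\qquad\|h_k'\|\le\delta'(1+\|\widetilde Y_{k+1}\|),$$

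where $\delta'$ is small. Put $D=\max_k\|\widetilde Y_k-Y_k\|$. By (20),

$$D\le mK\delta'\Big(1+\max_k\|Y_k\|+D\Big).$$

For large enough $c$ we have $mK\delta'\le1/2$, so $D$ is small.

Each cotangent $\mathsf y$ therefore has norm $N^{O(1)}$ and small error. The same is true of the $m$ VJPs and of their sum $g$. ∎
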